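# Online Learning in a Competitive Creator Economy

Claude

*Autonomous unpublished manuscript*

## Abstract

Creators compete whenever a platform has fewer recommendation slots than creators. Zhu, Karimireddy, Jiao and Jordan (2023) asked how a contract and a recommendation policy can be learned in this setting without assuming that creators respond smoothly. We answer the question for $K$ creators with arbitrary unknown costs and $M$ users, each with $S$ slots and an unknown linear reward.

Under top-$S$ ranking, the regret is linear. If the platform commits to its recommendation policy, the optimal regret is $\widetilde\Theta(\sqrt T)$ for return-based contracts and for individual feature-based contracts, and $\mathcal O(\log^2T)$ when the two are combined. These bounds are exponential in $M$, and our main result determines exactly what can be learned in polynomially many rounds. Against a mechanism with equilibrium revenue $W$ and payments $P$, the platform can earn
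$$\Psi(W,P)=\max_{0\le m\le K}\Big\{\frac{\mathbb E\min\{\mathsf{Bin}(m,S/K),S\}}{S}\,W-\frac mK\,P\Big\}$$
per round. For every $S<K$ and every ratio $P/W\in(0,1)$, earning more takes exponentially many rounds in the worst case. This holds even if the platform runs general contests and observes play from exact Nash equilibria.

## 1 Introduction

A content platform decides how creators are paid and who sees their work. Under revenue sharing, the second decision is part of the first. A creator's income depends on the audience she receives, and that audience depends on what her rivals produce.

Zhu et al. (2023b) introduced the problem of learning both decisions online. Their general bounds treat content as a smooth function of the contract. For utility-maximizing creators they analyze *full recommendation*, where every item is shown to every user and nobody competes. They leave two questions that we take up here. The first is to formulate and analyze *partial recommendation* with strategic creators. The second is how to combine return-based and feature-based contracts.

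Competition changes the problem. A more generous contract can bring in a creator who duplicates or displaces another, so the best contract can hide in an arbitrarily small set. Our approach is to use the recommendation policy to question the creators. The platform puts a price on each user's attention and announces an audience for every content that would cover that price. A creator's reply reveals whether she has such a content worth producing. Competition is then resolved by adjusting the prices.

### 1.1 Main Results

We study three contract families.

- **Return-based contract.** All creators receive the same fraction of the reward they generate.
- **Feature-based contract.** Each creator is paid according to her content, on a schedule that may be specific to her.
- **Hybrid contract.** The payment is a sum of the two.

**Theorem 1 (Informal).** *Suppose that the platform commits to its recommendation policy and the creators play an arbitrary equilibrium.*

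1. *The optimal regret in $T$ is $\widetilde\Theta(\sqrt T)$ for return-based and for feature-based contracts. Hybrid contracts achieve $\mathcal O(\log^2T)$. The last two families compete with all mechanisms.*
2. *Against the benchmark $\Psi(W,P)$ in place of $W-P$, the same upper bounds hold with factors polynomial in $K$, $M$ and the dimension $d$.*
3. *Improving on $\Psi$ by any constant fraction of $W$ requires $e^{\Omega(M/K)}$ rounds.*

*If the platform must rank by expected reward, or must use one feature-based schedule for everyone, the regret can be linear with two creators.*

The theorem has three consequences.

- **Scarce attention has an exact learning cost.** For $S=K$ and $P\le W$, we have $\Psi=W-P$. For $S=1$, large $K$ and $P=W/2$, the value $\Psi$ is about $31\%$ of $W-P$. In general $\Psi\ge(1-\frac1{2\sqrt S})W-P$.
- **Rich features need not slow learning.** The dimension enters polynomially and does not affect the exponent of $T$.
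- **The two families complement each other.** A creator's choice between a fee and a revenue share reveals the value of her content without sampling noise.

### 1.2 Related Work

**Contract theory.** The closest work is Zhu et al. (2023b). For strategic creators under full recommendation, they obtain regret $\Theta(T^{2/3})$ for return-based contracts and $\mathcal O(T^{2d/(2d+1)})$ for a common linear feature-based contract. Our faster rates use linear rewards, which they also assume for the latter bound, together with control over exposure and individual schedules.

For one agent with hidden actions, see Zhu et al. (2023a) and the minimax exponent of Ai et al. (2026). Scheid et al. (2024) learn the incentives of one agent with observable actions by bisection. Zhang et al. (2025) learn and steer general games through payments and private signals. They allow no-regret agents, a weaker assumption than ours. Their regret has order $T^{3/4}$ and is polynomial in the number of action profiles, whereas our bounds do not depend on the number of contents.

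**Recommender systems and content creators.** Exposure serves as an incentive in Ben-Porat and Tennenholtz (2018), Hu et al. (2023) and Chen et al. (2026). Ben-Porat and Torkan (2023) learn recommendations under exposure requirements. Anagnostides et al. (2026) bound the price of anarchy of payment rules that ignore costs, and prove a value-query lower bound for approximate equilibria. To our knowledge, the joint learning problem with competing creators and arbitrary costs has remained open.

**Combinatorial auctions and equilibrium lower bounds.** We borrow several tools.

- Solving a configuration program through demand queries is due to Nisan and Segal (2006).
- Our rounding is a contention resolution scheme (Feige, 2009; Chekuri et al., 2014). The coefficient of $W$ at $m=K$ is the correlation gap of a uniform matroid (Yan, 2011).
- The limit of $\Psi$ for $S=1$ and $K\to\infty$ is known in offline submodular maximization with costs (Sviridenko et al., 2017; Jin et al., 2021).
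- Our hard instance uses random partitions, as in Dobzinski et al. (2010).

Roughgarden (2014) transfers communication lower bounds to approximate equilibria of a fixed game, using the sampling argument of Lipton et al. (2003). We combine sampling with a compression argument to handle exact equilibria of adaptively chosen games.

## 2 Problem Formulation

### 2.1 Notation

We write $[K]=\{1,\dots,K\}$, $e_j$ for a unit vector, $\mathbf 1$ for the all-ones vector, and $\|c\|_V^2=c^\top Vc$. We assume $T\ge4$ and put $L=\log(KMdT)$. The symbols $\widetilde{\mathcal O}$ and $\widetilde\Theta$ hide powers of $L$. For $1\le S\le K$, define
$$\rho_m=\frac{\mathbb E\min\{\mathsf{Bin}(m,S/K),S\}}S,\qquad \Psi(W,P)=\max_{0\le m\le K}\Big\{\rho_mW-\frac mKP\Big\}.$$

### 2.2 Single-round interaction

- *Content.* The set $\mathcal C\subset[0,1]^d$ is known, finite and arbitrarily large. It contains $0$, which stands for producing nothing. Creator $k$ has an unknown cost $l_k:\mathcal C\to[0,\infty)$. We assume only that $l_k(0)=0$.
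- *User.* Showing $c$ to user $j\in[M]$ yields an independent reward in $[0,1]$ with mean $r_j(c)=u_j^\top c$. The vectors $u_j$ are unknown, with $\|u_j\|_2\le1$. We write $r(c)=(r_j(c))_j$.
- *Recommendation.* An allocation is a list of audiences $A_1,\dots,A_K\subseteq[M]$ in which each user appears at most $S$ times. Slots may stay empty.
- *Mechanism.* A mechanism has a random seed $\omega$ with finite range and sends each creator a private *notice* determined by $\omega$. Its recommendation policy maps $\omega$ and all the contents to an allocation. Each payment lies in $[0,3M]$ and may depend on $\omega$, all the contents and the observed rewards.
- *Contract.* Let $R_k$ be the total reward generated by creator $k$. A return-based mechanism pays $\alpha R_k$, with one public $\alpha\in[0,1]$. A feature-based mechanism pays $g_k(c_k)$, where the schedule $g_k$ is stated in her notice. A hybrid mechanism pays $\alpha R_k+g_k(c_k)$.
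- *Creation of content.* A creator's payoff is her expected payment minus her cost. Given their notices, the creators play a Bayes–Nash equilibrium, possibly mixed. One exists because the game is finite.

A mechanism and an equilibrium determine an expected total reward $W\le MS$ and an expected total payment $P$. The platform's utility is $W-P$. Let $\mathcal E_{\mathsf{all}}$ be the set of pairs $(W,P)$ arising from any mechanism in any equilibrium. Let $\mathcal E_{\mathsf r}$ be the subset arising from return-based mechanisms.

### 2.3 Multi-round interaction

**Procedure 1.** In round $t$:

1. The platform announces a mechanism, draws its seed and sends the notices.
2. The creators play an equilibrium of that mechanism, with outcome $(W_t,P_t)$. An adversary selects the equilibrium.
3. The platform sees the contents, makes the announced recommendations, sees their rewards and pays.

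For $\bullet\in\{\mathsf r,\mathsf{all}\}$, define
$$\mathsf{Regret}_\bullet(T)=T\sup_{(W,P)\in\mathcal E_\bullet}(W-P)-\mathbb E\sum_{t=1}^T(W_t-P_t).$$
Define $\mathsf{Regret}^\Psi_\bullet(T)$ by putting $\Psi(W,P)$ inside the supremum instead. In both cases the benchmark enjoys its best equilibrium, while the learner faces its worst.

## 3 Joint Design of Contract and Recommendation Policy

One algorithm gives all the upper bounds. It describes a random audience by a vector $z$ in a polytope $\mathcal Z\subset\mathbb R^D$. A linear map $x(z)\in[0,1]^M$ gives the *exposure*, the probability of being shown to each user. The creators' mean audiences must lie in a polytope $\mathcal Q\subseteq\mathcal Z^K$. At *level* $(\theta,b)$, each creator is active with probability $\theta$ and receives a fraction $b$ of her nominal exposure. There are two modes.

- **Exact mode** ($D=2^M-1$). The vector $z$ lists the probabilities of the nonempty audiences, and $x_j(z)=\sum_{A\ni j}z_A$. The set $\mathcal Q$ is the convex hull of $(e_{A_1},\dots,e_{A_K})$ over all allocations, with $e_\emptyset=0$. The only level is $(1,1)$.
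- **Fast mode** ($D=M$). Here $\mathcal Z=[0,1]^M$, $x(z)=z$ and $\mathcal Q=\{q\in\mathcal Z^K:\sum_kq_k\le S\mathbf 1\}$. The levels are $(m/K,\ \rho_mK/m)$ for $m\in[K]$.

In both modes $b\le1$, and $\mathcal Q$ is downward closed and contains all unit vectors.

Let $\delta=1/(KT)$ and $\epsilon=\min\{1/4,\sqrt{K^3MdD/T}\}$. A *setting* is a level together with a share $\alpha$. For return-based contracts, $\alpha$ ranges over the positive multiples of $\epsilon$ with $\alpha+\delta\le b$. For the other two families, $\alpha=0$.

An *offer* $a=(c,z,p)$ names a content, an audience and a fee $p\ge0$, with $p=0$ for return-based contracts. The *null offer* is $(0,0,0)$. An offer is *viable* for creator $k$ if $\alpha\,x(z)^\top r(c)+p\ge l_k(c)$. Given a reward estimate $\bar r:\mathcal C\to[0,1]^M$, put
$$\bar v(a)=(b-\alpha)\,x(z)^\top\bar r(c)-p.$$
A *plan* gives each creator a finitely supported distribution $\mu_k$ over viable offers, with $(\mathbb E_{\mu_k}z)_k\in\mathcal Q$. Its *value* is $\theta\sum_k\mathbb E_{\mu_k}\bar v$.

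> **Algorithm 1: Online Learning with Competing Creators**
>
> 1. For return-based or hybrid contracts, run the calibration in Appendix A.1.
> 2. Repeat until $T$ rounds have been used:
>
>    a. For each user $j$, let $V_j=SdI+\sum cc^\top$, summed over the contents scheduled for $j$ in past executions. Let $\hat u_j$ be the corresponding ridge estimate. Fix $\bar r_j(c)=\hat u_j^\top c+\beta\|c\|_{V_j^{-1}}$, clipped to $[0,1]$, where $\beta=\sqrt{Sd}+\sqrt{d\log(1+T)+2\log(M/\delta)}$.
>
>    b. For each setting, find a plan by the price search in Appendix A.2. Keep the plan of largest value.
>
>    c. Execute this plan in each round, as in Appendix A.4, until some $\det V_j$ has doubled since step (a).
>
> For hybrid contracts, $\bar r$ comes from the calibration and step (c) runs to the end.

### 3.1 Return-based contract

**Theorem 2.** *With return-based contracts, Algorithm 1 in exact mode satisfies*
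$$\mathsf{Regret}_{\mathsf r}(T)=\widetilde{\mathcal O}\Big(MS\big(d+\sqrt{K^3MdD}\big)\sqrt T\Big).$$
*In fast mode, the same bound holds for $\mathsf{Regret}^\Psi_{\mathsf r}(T)$ with $D=M$.*

Appendix A contains the proof.

**Remark 1.** Every round, including exploration, uses a single public share and no other payment. The benchmark includes rankings, contests and mixed equilibria.

**Remark 2.** Notices and randomization are unnecessary if the benchmark is limited to deterministic policies and pure equilibria. For each share, creator and audience $A$, run the bisection of Appendix A.2 with $\mathcal Z=\{e_A\}$ and zero prices. Then choose the allocation of largest total value. The rest of the proof, and the exact-mode bound, are unchanged.

### 3.2 Feature-based and hybrid contracts

**Theorem 3.** *With feature-based contracts, Algorithm 1 in exact mode satisfies*
$$\mathsf{Regret}_{\mathsf{all}}(T)=\widetilde{\mathcal O}\big(MSd\sqrt T+K^3M^2SdD\big).$$
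*With hybrid contracts, it satisfies*
$$\mathsf{Regret}_{\mathsf{all}}(T)=\mathcal O\big(MS(K^3D+Md)L^2\big).$$
*In fast mode, the same bounds hold for $\mathsf{Regret}^\Psi_{\mathsf{all}}(T)$ with $D=M$.*

The proof is also in Appendix A. Neither family reaches the hybrid rate alone, as Appendix C shows.

**Proposition 1.** *Let $K=d=2$ and $M=S=1$. An algorithm that uses only return-based contracts, or only feature-based contracts, has worst-case $\mathsf{Regret}_{\mathsf{all}}(T)\ge\mathsf{Regret}_{\mathsf r}(T)=\Omega(\sqrt T)$.*

## 4 Limits of Learning under Competition

We now show that $\Psi$ cannot be improved. In the next theorem the benchmark is a simple revenue share, while the learner's payments may depend on identities and on all the contents.

**Theorem 4.** *Fix $1\le S<K$, $\alpha\in(0,1)$ and $0<\gamma\le\alpha/3$. Let $M$ be sufficiently large, and put $H=\exp(\gamma^2M/(20K))$. Consider any $T\le H$ and any algorithm whose mechanisms have at most $H$ possible notices per creator. There are an instance with $d=M$ and known noiseless rewards, and a selection of exact equilibria, such that:*

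1. *a return-based contract with a deterministic public policy attains $W=MS$ and $P=\alpha W$ in strictly dominant strategies;*
2. *the algorithm's expected total utility is at most $T\big(\Psi(W,P)+5\gamma W\big)$.*

*The bound on notices can be dropped if creators may ignore deviations with ex-ante gain at most $1/H$.*

Appendix B contains the proof.

**Remark 3.** Fast mode uses $\mathcal O(KML)$ notices per creator. Theorems 2–4 therefore match for every $K>S$ and every ratio $P/W\in(0,1)$. Moreover, $\Psi(W,P)<W-P$ in this range, because $\rho_m\le m/K$ and $\rho_K<1$. So the exponential dependence on $M$ in exact mode is unavoidable.

**Remark 4.** An equilibrium depends on all the creators' costs jointly, and an exact equilibrium can have exponentially large support. One might hope that a contest makes the creators find a good division of the audience themselves. Theorem 4 shows that no contest can guarantee this.

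Our formulation gives the platform more control than that of Zhu et al. (2023b). Some such change is necessary, since both direct extensions of their strategic model to $S<K$ are unlearnable.

**Proposition 2.** *Let $K=d=2$, $S=1$ and $M\le2$, with known noiseless rewards. In each of the following cases, for every $T$, every algorithm has regret at least $T/10$ on some instance.*

1. *Each user is shown the content of highest expected reward. The platform chooses return-based contracts and competes with the best share.*
2. *The platform chooses any recommendation policy and any feature-based schedule common to both creators. It competes with the best common linear schedule.*

Appendix D contains the proof.

## 5 Discussions and Conclusion

Commitment to a recommendation policy makes a competitive creator economy learnable without smoothness, and $\Psi$ is exactly the utility that polynomially many rounds can guarantee. Several limitations remain.

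- We count rounds of interaction and place no limit on computation.
- Creators are myopic and know their expected payoffs. The calibration steps rely on precise best responses. We do not know the optimal rates when creators are themselves learning.
- Costs are fixed over time. Private cost shocks would add a screening problem.

## Appendix A. Proof of Theorems 2 and 3

In each calibration or search round, the platform *lists* some contents for one creator and attaches an exposure and payment terms to each. Unlisted contents and other creators receive nothing. Two facts hold in every equilibrium:

- If she produces a listed content, its payoff is nonnegative.
- If some listed content has positive payoff, she produces a listed content.

Such a round adds at most $4MS$ to the regret.

For return-based contracts, call an offer *safe* for $k$ if
$$x(z)^\top r(c)\ge\delta\quad\text{and}\quad(\alpha-\delta)\,x(z)^\top r(c)\ge l_k(c).$$
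For the other families, call it safe if $p>l_k(c)$. Safe offers are viable.

### A.1 Calibration

Given contents $h_1,\dots,h_n$ and $\xi\in(0,1)$, let $\Sigma=\xi^2I+\sum_ih_ih_i^\top$. Call $c$ *spanned* if $c^\top\Sigma^{-1}c\le1$. Appending an unspanned content at least doubles $\det\Sigma$. A list built in this way satisfies $2^n\le(1+n/\xi^2)^d$, so $n=\mathcal O(d\log(2d/\xi))$.

For spanned $c$, put $\gamma_i=h_i^\top\Sigma^{-1}c$ and $\Delta=\xi^2\Sigma^{-1}c$. Then $c=\sum_i\gamma_ih_i+\Delta$, and $\|\gamma\|_2^2+\|\Delta\|_2^2/\xi^2=c^\top\Sigma^{-1}c\le1$. Hence, whenever $\|y_i-r(h_i)\|_\infty\le\xi$ for all $i$,
$$\Big\|\sum_i\gamma_iy_i-r(c)\Big\|_1\le M(\sqrt n+1)\xi\le\delta^2/2.\tag{1}$$
We choose $\xi$, inverse polynomial in $KMdT$, to make the last inequality hold. Then $n=\mathcal O(dL)$.

**Lemma 1.** *After $\mathcal O(KMdL^2)$ return-based rounds, the platform has a rule that, given $k$, $c$ and a nonempty polytope $\mathcal Z'\subseteq\mathcal Z$, picks $z\in\mathcal Z'$ with the following property. In any setting, if $(c,z^*,0)$ is safe for $k$ for some $z^*\in\mathcal Z'$, then $\alpha\,x(z)^\top r(c)>l_k(c)$.*

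*Proof.* Fix $k$ and write $l=l_k$. Call $c$ *relevant* if it occurs in a safe offer in some setting. Since $\alpha\le1-\delta$, a relevant content satisfies $\|r(c)\|_1\ge\delta$ and $l(c)\le(1-2\delta)\|r(c)\|_1$. We may assume that one exists, since otherwise any rule works. All rounds below use share $1$. Put $\zeta=\delta^2/(4M^2)$, and run every bisection to precision $\zeta\xi/(2M)$.

First list all contents with exposure $\mathbf 1$. Let $h_0$ be her choice and let $R_0=\|r(h_0)\|_1\in(0,M]$. Next, repeatedly list all unspanned contents other than $h_0$ with exposure $(1-\delta)\mathbf 1$. Append her choices $h_1,h_2,\dots$ until she chooses an unlisted content. Relevant contents have positive payoff at this exposure, so every relevant $c\ne h_0$ is now spanned.

For $i\ge1$, let $x$ be $(1-\delta)\mathbf 1$ or $(1-\delta)\mathbf 1+\delta e_j$. List $h_i$ with exposure $x$ and $h_0$ with exposure $y\mathbf 1$. She chooses $h_0$ when $y$ is above the threshold
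$$\big(l(h_0)+x^\top r(h_i)-l(h_i)\big)/R_0,$$
and does not when $y$ is below it. The threshold lies in $[0,1]$, because $0\le x^\top r(h_i)-l(h_i)\le R_0-l(h_0)$. Bisection and subtraction give $r_j(h_i)/R_0$ within $\xi/M$. By (1), for every spanned $c$ the platform can compute a vector $w(c)$ with
$$\|R_0w(c)-r(c)\|_1\le\delta^2/2.\tag{2}$$

It remains to treat $h_0$, which matters only if it is relevant. List it alone with exposure $y\mathbf 1$, and estimate the threshold $y_0=l(h_0)/R_0\le1-2\delta$.

- If the estimate is at least $2\zeta$, then $y_0\ge\zeta$. With exposure $y\mathbf 1+\zeta e_j$, the threshold becomes $y_0-\zeta r_j(h_0)/R_0\in[0,1-\zeta]$. Bisection gives (2) for $h_0$.
- Otherwise $l(h_0)<3\zeta M<\delta^2/M$, and we call $h_0$ *cheap*.

When (2) is available, pick $z$ to maximize $x(z)^\top w(c)$ over $\mathcal Z'$. Then $x(z)^\top r(c)\ge x(z^*)^\top r(c)-\delta^2/2$, so $\alpha\,x(z)^\top r(c)\ge l(c)+\delta^2/2$.

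For cheap $h_0$, let $z$ be the average of $M$ points of $\mathcal Z'$, the $j$-th of which maximizes $x_j$. Then $x(z)\ge x(z^*)/M$, so $\alpha\,x(z)^\top r(h_0)\ge\delta^2/M>l(h_0)$. For all other contents, pick $z$ arbitrarily. ∎

**Lemma 2.** *After $\mathcal O(K+MdL^2)$ hybrid rounds, the platform has $\bar r:\mathcal C\to[0,1]^M$ with $r_j(c)\le\bar r_j(c)\le r_j(c)+2\delta$ whenever $\min_kl_k(c)\le M$.*

*Proof.* Keep one list for all creators. For each creator in turn, list all unspanned contents with fee $M+1$, and append her choices until she chooses an unlisted content. Every $c$ with $\min_kl_k(c)\le M$ is then spanned.

Suppose that creator $k$ produced $h_i$. List $h_i$ with fee $M+1$, share $1$, and audience $\emptyset$ or $\{j\}$. Also list content $0$ with fee $y\in[0,3M]$. The thresholds in $y$ are $M+1-l_k(h_i)$ and $M+1-l_k(h_i)+r_j(h_i)$, so bisection gives $r_j(h_i)$ within $\xi$. For spanned contents, take the estimate in (1), add $\delta$ and clip. For the others, put $\bar r=0$. ∎

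### A.2 Price search

Fix a setting and $\bar r$. Given prices $\lambda\in\mathbb R_+^D$, the *score* of an offer is $\bar v(a)-\lambda^\top z$.

**One test.** For $\tau>0$, list for creator $k$ every content $c$ for which
$$\mathcal Z(c)=\{z\in\mathcal Z:\ \bar v(c,z,0)-\lambda^\top z\ge\tau\}$$
is nonempty. For return-based contracts, use share $\alpha$ and the audience that Lemma 1 picks from $\mathcal Z(c)$. Otherwise, use the $z$ that maximizes $\bar v(c,z,0)-\lambda^\top z$, and the fee in $[0,M]$ that makes the score equal to $\tau$.

If she produces a listed content, we obtain a viable offer of score at least $\tau$. Conversely, if a safe offer has score at least $\tau$, its content is listed with positive payoff, so she does produce a listed content.

Bisect over $\tau\in[0,M]$, starting with the null offer at the lower end. After $\mathcal O(L)$ rounds we hold a viable offer of nonnegative score, and no safe offer beats it by more than $\delta$.

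**Adjusting the prices.** Let $B_1=[0,KM]^{KD}$, $\kappa=\delta/(2K^2M^2)$ and $N=\lceil3KD\log(1/\kappa)\rceil$. For $i=1,\dots,N$, let $\lambda^i=(\lambda^i_k)_k$ be the centroid of $B_i$. Obtain an offer $a_k^i$, with audience $z_k^i$, from each creator by bisection at prices $\lambda^i_k$. Let $q^i$ maximize $q^\top\lambda^i$ over $\mathcal Q$, and set
$$G_i(\lambda)=\lambda^\top q^i+\sum_k\big(\bar v(a_k^i)-\lambda_k^\top z_k^i\big),\qquad B_{i+1}=\{\lambda\in B_i:G_i(\lambda)\le G_i(\lambda^i)\}.$$
Return the best plan supported on the null offer and the offers obtained.

**Lemma 3.** *The search takes $\mathcal O(K^2DL^2)$ rounds. No plan $\mu^*$ supported on safe and null offers exceeds the returned plan in value by more than $2K\delta$.*

*Proof.* Let $J=\sum_k\mathbb E_{\mu_k^*}\bar v\le KM$. The mean audiences of $\mu^*$ lie in $\mathcal Q$, so the bisection guarantee gives $G_i(\lambda^i)\ge J-K\delta$.

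Since $\mathcal Q$ is downward closed, linear programming duality shows that the returned value is $\theta\min_{\lambda\ge0}F(\lambda)$, where
$$F(\lambda)=\max_{q\in\mathcal Q}\lambda^\top q+\sum_k\max_a\big(\bar v(a)-\lambda_k^\top z\big).$$
Here $a$ ranges over the null offer and the offers obtained from $k$. Note that $F\ge G_i$ for every $i$. Outside $B_1$ we have $F\ge KM\ge J$, because $\mathcal Q$ contains the unit vectors.

Suppose that $F(\lambda^\circ)<J-(K+1)\delta$ for some $\lambda^\circ\in B_1$. Each $G_i$ varies by at most $2K^2M^2$ on $B_1$. Hence $G_i<G_i(\lambda^i)$ throughout $(1-\kappa)\lambda^\circ+\kappa B_1$. This set therefore lies in $B_{N+1}$, and no $G_i$ is constant.

A halfspace bounded by a hyperplane through the centroid of a convex body contains at most a $1-1/e$ fraction of its volume (Grünbaum, 1960). Thus $\kappa^{KD}\le(1-1/e)^N$, which contradicts the choice of $N$. ∎

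### A.3 Comparison with an arbitrary equilibrium

Put $\epsilon'=\epsilon$ for return-based contracts and $\epsilon'=0$ otherwise.

**Lemma 4.** *Suppose that $\bar r(c)\ge r(c)$ whenever $\min_kl_k(c)\le M$. For every benchmark pair $(W,P)$ and every level $(\theta,b)$, the plan kept in step (b) has value at least $\max\{0,\ \theta(bW-P)-3\epsilon'MS-3K\delta\}$.*

*Proof.* The null plan has value $0$. Now consider the benchmark equilibrium, and condition on creator $k$'s notice and content $c$. Let $z$ describe her conditional audience, and let $p^*$ be her conditional expected payment. She could have produced nothing, so $p^*\ge l_k(c)$. The unconditional mean audiences lie in $\mathcal Q$.

For feature-based and hybrid contracts, use the safe offers $(c,z,p^*+\delta)$ with their equilibrium probabilities. Replace those with $l_k(c)>M$ by the null offer. They have $b\,x(z)^\top r(c)-p^*<0$, so the resulting plan has value at least $\theta(bW-P)-K\delta$.

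For return-based contracts, let $\alpha^*$ be the benchmark's share, so that $p^*=\alpha^*x(z)^\top r(c)$ and $P=\alpha^*W$. If $\alpha^*>b-\epsilon-2\delta$, then $bW-P\le3\epsilon MS$ and we are done. Otherwise some setting at this level has $\alpha\in[\alpha^*+\delta,\alpha^*+\delta+\epsilon]$. Use the offers $(c,z,0)$, replacing those with $x(z)^\top r(c)<\delta$ by the null offer. The rest are safe and have cost at most $M$. The value is at least
$$\theta(b-\alpha)(W-K\delta)\ge\theta(bW-P)-2\epsilon MS-K\delta.$$
In both cases, apply Lemma 3. ∎

### A.4 Executing a plan

**Lemma 5.** *Let $y\in[0,1]^K$ with $\|y\|_1\le S$. Draw a uniform $m$-subset of $[K]$, and retain each member $k$ independently with probability $y_k$ to obtain $Y$. There is a randomized rule $\Gamma(Y)\subseteq Y$ with $|\Gamma(Y)|\le S$ and $\Pr[k\in\Gamma(Y)]=\rho_my_k$ for every $k$.*

*Proof.* The function $\phi(y)=\mathbb E\min\{|Y|,S\}$ is symmetric and multilinear. Its mixed partial derivatives are nonpositive, because $\min\{\cdot,S\}$ is concave. Averaging two coordinates therefore cannot increase $\phi$. Among the minimizers of $\phi$ with a given coordinate sum, one of least Euclidean norm must then have equal coordinates.

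The map $t\mapsto\phi(t\mathbf 1)$ is concave, vanishes at $0$, and equals $S\rho_m$ at $t=S/K$. Hence
$$\phi(y)\ge\phi\big(\tfrac{\|y\|_1}K\mathbf 1\big)\ge\rho_m\|y\|_1.\tag{3}$$

The achievable vectors $(\Pr[k\in\Gamma(Y)])_k$ form a compact, convex, downward closed set. If it missed $\rho_my$, some $w\ge0$ would strictly separate the two. But the rule that keeps the $S$ members of largest weight $w_k$ has expected weight
$$\int_0^\infty\mathbb E\min\{|Y\cap\{k:w_k>t\}|,S\}\,dt\ge\rho_m\,w^\top y,$$
by (3) applied to restrictions of $y$. This is a contradiction. ∎

Given a plan with mean audiences $q$, we draw notices and a *scheduled* allocation with three properties. Each creator is active with probability $\theta$. An active creator's notice is an offer with law $\mu_k$. Given notice $(c,z,p)$, she is scheduled for user $j$ with probability $b\,x_j(z)$.

- In exact mode, draw an allocation with marginals $q$. Then give creator $k$ the offer $a$ with probability $\mu_k(a)z_{A_k}/q_{k,A_k}$, where the coordinate $\emptyset$ denotes the remaining mass. Bayes' rule gives the properties.
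- In fast mode, activate a uniform $m$-subset and draw the offers independently. Each active creator claims user $j$ independently with probability $x_j(z)$. The claimants of $j$ are distributed as $Y$ in Lemma 5 with $y_k=q_{kj}$. Schedule $\Gamma(Y)$. Given $k\in Y$, the rest of $Y$ is independent of her offer. Her claim is therefore kept with probability $\rho_m/(m/K)=b$, whatever her notice.

An active creator who produces the named content is shown to her scheduled audience. She is paid the common share $(\alpha+\delta)/b\le1$ under return-based contracts, and the fee $p+\delta$ otherwise. In all other cases a creator receives nothing.

By viability, complying has payoff at least $\delta\,x(z)^\top r(c)$ or $\delta$, respectively, whatever her rivals do. She can therefore refuse only when $x(z)^\top r(c)=0$. Her scheduled rewards are then zero almost surely. The platform records zeros, so a refusal changes neither its utility nor its data.

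It follows that in every equilibrium
$$W_t-P_t\ge\text{value of the plan}-KM\delta-\mathbb E\sum_{(j,c)\text{ scheduled}}|\bar r_j(c)-r_j(c)|.\tag{4}$$

### A.5 Summing the regret

The maximum of $0$ and $\theta(bW-P)$ over the levels is $\max\{0,W-P\}$ in exact mode and $\Psi(W,P)$ in fast mode. So, when the hypothesis of Lemma 4 holds, an execution round has regret at most $\mathcal O(\epsilon'MS+KM\delta)$ plus the expectation in (4).

For hybrid contracts, every content in the plan has cost at most its fee, which is at most $M$. Lemma 2 bounds the expectation by $2\delta MS$. There are at most $K$ searches, so Lemmas 2 and 3 give the hybrid bound.

For the other families we use Theorem 2 of Abbasi-Yadkori et al. (2011). For ridge regression with parameter $\nu$, conditionally $1$-sub-Gaussian noise and $\|u\|_2\le1$, it states that with probability at least $1-p$, at all times,
$$\|\hat u-u\|_V\le\sqrt\nu+\sqrt{\log(\det V/\nu^d)+2\log(1/p)}.$$
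Here $\nu=Sd$ and $\det V_j\le\nu^d(1+T)^d$. Take $p=\delta/M$, and let $\bar V_j$ be the matrix used in the latest step (a). With probability at least $1-\delta$, we always have $0\le\bar r_j(c)-r_j(c)\le2\beta\|c\|_{\bar V_j^{-1}}$. The failure event contributes at most $\delta\cdot4KMT=4M$.

Before each execution round, $V_j\succeq\bar V_j$ and $\det V_j\le2\det\bar V_j$, so $V_j\preceq2\bar V_j$. Let $s\le1$ be the sum of $\|c\|^2_{V_j^{-1}}$ over the contents scheduled for $j$ in that round. The round multiplies $\det V_j$ by at least $1+s\ge e^{s/2}$. Over the whole run, therefore,
$$\sum\|c\|^2_{\bar V_j^{-1}}\le4d\log(1+T)\qquad\text{for each }j.$$
Each such sum has at most $ST$ terms. By Cauchy–Schwarz, the expectations in (4) total at most $4\beta M\sqrt{STd\log(1+T)}=\widetilde{\mathcal O}(MSd\sqrt T)$.

Step 2 is repeated at most $1+Md\log_2(1+T)$ times. Feature-based contracts have at most $K$ settings, so the searches cost $\widetilde{\mathcal O}(MS\cdot K^3MdD)$. This completes the proof of Theorem 3.

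Return-based contracts have at most $K/\epsilon$ settings. Including calibration, the regret is
$$\widetilde{\mathcal O}\big(MS\cdot K^3MdD/\epsilon+\epsilon MST+MSd\sqrt T\big).$$
If $\epsilon<1/4$, this is the bound in Theorem 2. Otherwise that bound follows from the trivial estimate $MST$. ∎

## Appendix B. Proof of Theorem 4

Let $\mathcal C=\{0,1\}^M$, and let the reward of user $j$ be exactly the $j$-th coordinate of the content. Put
$$n=\lfloor e^{\gamma^2M/(4K)}\rfloor,\qquad a=MS/K,\qquad\ell=(\alpha-3\gamma)a,\qquad\eta=\gamma a.$$
For large $M$ we have $H\le n^{1/4}$.

**Formats.** For each *format* $i\in[n]$ and each user, independently choose a uniform set of $S$ creators. Let $A_{ik}$ be the set of users for whom $k$ was chosen, and let $c_{ik}$ be its indicator vector. For large $M$, we can fix these choices so that:

- (a) $|A_{ik}|\ge(1-\gamma)a$ for all $i$ and $k$.
- (b) If $m$ creators produce contents $c_{i_kk}$ with distinct formats $i_k$, and the others produce nothing, every allocation has reward at most $(\rho_m+\gamma)MS$.

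Indeed, Chernoff's bound shows that (a) fails with probability at most $Kne^{-\gamma^2M/(2K)}$. In (b), the best reward is a sum of $M$ independent copies of $\min\{\mathsf{Bin}(m,S/K),S\}$. By Hoeffding's inequality, (b) fails with probability at most $(n+1)^Ke^{-2\gamma^2M}$. Both bounds tend to zero.

**Two economies.** Give each format an independent uniform owner $\sigma(i)\in[K]$. In the *base economy*, creator $k$ has cost $\ell$ for each $c_{ik}$ with $\sigma(i)=k$. Her other nonzero contents cost $4M$ and are never produced.

In any equilibrium of this economy, the creators use distinct formats, and expected payments cover expected costs. By (b), every mechanism has utility at most
$$\max_m\big\{(\rho_m+\gamma)MS-m\ell\big\}\le\Psi(MS,\alpha MS)+4\gamma MS.\tag{5}$$

The *planted economy* draws $i^*\in[n]$ uniformly and independently. For every $k$, it lowers the cost of $c_{i^*k}$ to $\ell+\eta$ if it was higher.

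Offer share $\alpha$, and show creator $k$ to $A_{i^*k}$ exactly when she produces $c_{i^*k}$. By (a), this pays her at least $(\alpha-\gamma)a>\ell+\eta$, so complying is strictly dominant. The total reward is $MS$. This proves part 1.

**Equilibrium selection.** In the base economy, select the lexicographically first equilibrium. In the planted economy, use the same strategies whenever they are still an equilibrium, and the lexicographically first equilibrium otherwise. The two runs of the algorithm can be coupled so that they agree until the selections differ. We analyze the base run, which is independent of $i^*$.

Fix a round $t$, a creator $k$ and an index $h\le H$. Let $s$ be her $h$-th notice of positive probability, if there is one. Let $v(i)\in[0,3M]$ be her expected payment for producing $c_{ik}$, given $s$ and her rivals' base strategies. Call $i$ *tempting* if $v(i)-\ell-\eta$ exceeds her equilibrium payoff at $s$. The selections can differ only if $i^*$ is tempting for some creator and notice.

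**Lemma 6.** *Let $N=\lceil36(K/\gamma)^2\log n\rceil$ and $q=\lceil K(K(T+N)+1)\log(n+1)\rceil$. Then $\Pr[i^*\text{ is tempting}]\le(q+3)/n$.*

*Proof.* For the analysis only, draw $N$ independent samples of the seed and the rivals' contents, conditional on $s$. Let $\hat v(i)$ be the average payment for $c_{ik}$ over these samples. Hoeffding's inequality gives
$$\Pr\big[\|\hat v-v\|_\infty>\eta/2\big]\le2n\,e^{-N\eta^2/(18M^2)}\le2/n.$$

Let $\chi$ consist of the algorithm's internal randomness and the independent uniform variables used to generate all seeds, including the $N$ sampled ones. It is independent of $\sigma$. Given $\chi$, the past contents determine the current mechanism, the notice $s$ and the sampled seeds. The sampled contents then determine $\hat v$.

At most $K(T+N)$ contents are involved, each with at most $n+1$ possible values. So $\hat v$ belongs to a family of at most $(n+1)^{K(T+N)}$ vectors, and this family depends on $\chi$ but not on $\sigma$.

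For a fixed vector in the family, consider its $q$ largest coordinates, breaking ties by index. Creator $k$ owns none of these formats with probability at most $e^{-q/K}$. By a union bound, except with probability $1/n$, she owns some format $i'$ among the $q$ largest coordinates of the realized $\hat v$.

Suppose that both good events hold. Every $i$ outside those $q$ coordinates satisfies
$$v(i)-\ell-\eta\le\hat v(i')-\ell-\eta/2\le v(i')-\ell.$$
The right side is at most her equilibrium payoff, since $c_{i'k}$ costs her $\ell$. So at most $q$ formats are tempting. The lemma follows because $i^*$ is uniform and independent. ∎

Since $T,H\le n^{1/4}$, we have $q=\mathcal O(n^{1/4}\log n)$. The two runs ever differ with probability at most
$$TKH(q+3)/n=\mathcal O(n^{-1/4}\log n),$$
which is below $\gamma$ for large $M$. Utility never exceeds $MS$. By (5), the expected total utility in the planted economy is at most $T(\Psi(MS,\alpha MS)+5\gamma MS)$. Some fixed pair $(\sigma,i^*)$ satisfies the same bound, which proves part 2.

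**Unrestricted notices.** Keep the base strategies whenever no creator can gain more than $1/H$ ex ante. The proof of Lemma 6 also applies when $s$ is drawn from the notice distribution, using one more uniform variable in $\chi$. So the total probability of the notices at which $i^*$ is tempting has expectation at most $(q+3)/n$.

A creator's gain is at most $3M$ times that probability. By Markov's inequality and a union bound, the runs differ with probability at most $3MTKH(q+3)/n$, which again tends to zero. ∎

## Appendix C. Proof of Proposition 1

Let $\mathcal C=\{0,e_1,e_2\}$. Creator $k$ has cost $0$ for $e_k$ and cost $4$ for the other unit vector. Rewards are Bernoulli, with unknown means in $[0.4,0.6]$.

Under a return-based contract, producing $e_k$ is always a best response, and we select this equilibrium. Under a feature-based contract, payoffs do not involve the means, and we break ties in a fixed order. In either case the contents reveal nothing about the means.

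The platform thus observes and collects at most one reward per round, and makes nonnegative payments. With share $0$, the benchmark collects the larger mean. This is a two-armed Bernoulli bandit, whose minimax regret is $\Omega(\sqrt T)$. ∎

## Appendix D. Proof of Proposition 2

Let $n=20T$ and $a_i=i/(10n)$ for $i\in[n]$. Draw $i^*\in[n]$ uniformly. Nonzero contents not assigned a cost below are prohibitively expensive.

**Part 1.** Take $u_1=e_1$, $u_2=e_2$ and $q_i=1/2+a_i$. The set $\mathcal C$ consists of $0$, $0.4e_1$, and all $q_ie_1$ and $q_ie_2$. Creator 2 can produce $0.4e_1$ for free. Creator 1 has options $i\in[n]$ of cost $a_i^2/2$. Option $i$ is $q_ie_1$ for $i\ne i^*$, and option $i^*$ is $q_{i^*}e_2$.

With any of these options, creator 1 wins the user who values her content. Option $i$ therefore gives her
$$\alpha/2+\alpha^2/2-(\alpha-a_i)^2/2,$$
whatever $i^*$ is. Let her break ties by index, and let creator 2 always produce. At $\alpha=a_{i^*}$, the unique equilibrium serves both users, and the utility is at least $0.81$. In any round in which creator 1 does not choose $i^*$, the utility is at most $0.6$.

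**Part 2.** Take one user with $u_1=e_1$, and contents $c_i=(\cos a_i,\sin a_i)$. Both creators can produce every $c_i$ at cost $1/4$, except that creator 2 cannot produce $c_{i^*}$. They break ties in the same fixed order.

Unless creator 1 chooses $i^*$, they produce the same content, and the utility is at most $1/2$. For small $\eta>0$, the linear schedule $g(c)=(1/4+\eta)\,c_{i^*}^\top c$ makes only $c_{i^*}$ profitable. It yields utility at least $0.73$.

**Conclusion.** In both parts, the observations do not depend on $i^*$ until creator 1 first chooses it. She does so within $T$ rounds with probability at most $T/n=1/20$. Utility is at most $1$, so the expected utility per round is at most $0.62$ in part 1 and $0.525$ in part 2. In each case the regret is at least $T/10$ for some $i^*$. ∎
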